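# On the Cost of Commutativity in Truncated Booth Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting the low columns of a Booth array saves hardware, but can make $a\times b$ differ from $b\times a$. Drane, Coward, Temel and Leslie-Hurd repair a radix-4 array with $k$ deleted columns, $k$ even, by adding $k/2$ compensation bits. We show that none is needed: it suffices to choose correctly between the two representations of a zero row. For every even width $n\ge4$, we then construct a commutative radix-4 multiplier with the fewest array bits among all faithfully rounded designs, commutative or not, that keep the upper half of the Booth array and make no column taller. For $n=32$ it has 63 bits below the output position, against 106.

Higher radices do need compensation. Delete $rm$ columns from a radix-$2^r$ array, where $m\ge2$, and allow any choice of zero rows. We count the bits, computed by arbitrary logic, that must be added to the lowest remaining column to make the rounded output commutative. The minimum is within one of $2m/3$ in radix 8. It is exactly $m-1$ whenever $2^r-1$ is composite, as in radix 16. As $m$ grows, the cost per truncated row tends to one bit if and only if $2^r-1$ is not a Mersenne prime.

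## 1. Introduction

A multiplier that returns only the upper half of its product need not form the whole partial product array. If either neighbour of the exact product is acceptable, a requirement known as faithful rounding, most of the lower half can be deleted. A Booth array treats its operands differently, so this deletion can destroy commutativity. Software that reorders operands then changes its results.

Drane et al. [1] gave the first commutative, faithfully rounded truncated Booth multiplier. Their radix-4 design adds one compensation bit for each truncated row. They leave other radices, and radix 8 in particular, to future work. We know of no later improvement and of no lower bound on the compensation.

In this work we ask how many such bits commutativity requires. In radix 4 the answer is zero. In every higher radix it is linear in the number of truncated rows, with a constant that depends on the arithmetic of the radix.

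Section 2 fixes the model and reviews earlier work. Section 3 contains the constructions and lower bounds. Section 4 compares array sizes and discusses implementation. Our contributions are:

- a radix-4 encoder for which truncation at any even column is commutative without compensation (Theorem 2),
- a commutative faithful radix-4 array of minimum size among the faithful arrays that keep the upper half and make no column taller (Theorem 3),
- upper and lower bounds on the compensation in every higher radix, for truncation at a digit boundary, which coincide when $2^r-1$ is composite and differ by at most one bit in radix 8 (Theorem 8).

## 2. Background

### 2.1. Booth Multiplication

Let $a,b$ be $n$-bit two's complement integers, sign extended as needed, with $a_{-1}=b_{-1}=0$. Let $R=2^r$ with $r\ge2$. The Booth digits

$$A_i=-2^{r-1}a_{ri+r-1}+\sum_{p=0}^{r-2}2^pa_{ri+p}+a_{ri-1}$$

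satisfy $|A_i|\le R/2$ and $a=\sum_iA_iR^i$. The digits of $b$ are written $B_j$.

A bit in column $p$ has weight $2^p$. Row $i$ of the array starts in column $ri$. It consists of the two's complement word $|A_i|b$, with every bit XORed with a *negate bit* $s_i$, together with $s_i$ itself in column $ri$. All sign bits lie in columns $n$ and above.

We must take $s_i=0$ if $A_i>0$ and $s_i=1$ if $A_i<0$. If $A_i=0$, both values give a row that sums to zero, as is well known [2]. A *zero rule* is any way of making this choice as a function of $(a,b)$.

Define $x_0=y_0=0$ and

$$Rx_{i+1}=A_i+x_i,\qquad Ry_{j+1}=B_j+y_j. \tag{1}$$

Then $R^ix_i$ is the two's complement value of the low $ri$ bits of $a$. Hence $-\frac12\le x_i<\frac12$, which is the familiar fact that truncating a Booth recoding rounds to nearest [3]. Moreover, $x_{i+1}<0$ exactly when $a_{ri+r-1}=1$, and a nonzero $A_i$ has the sign of $x_{i+1}$.

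Conversely, any integers $A_0,\dots,A_{m-1}$ for which (1) keeps every $x_i$ in $[-\frac12,\frac12)$ are the low Booth digits of $R^mx_m$.

### 2.2. Faithfully Rounded Truncated Multiplication

A multiplier adds an integer constant $C$ to an array sum $S$ and returns $F=\lfloor(S+C)/2^n\rfloor$. It is *faithful* if $|ab-2^nF|<2^n$ for all inputs, and *commutative* if $F(a,b)=F(b,a)$. Constant bits are not counted in array sizes.

Truncation with a constant correction is due to Schulte and Swartzlander [4]. Input-dependent corrections have been developed for AND arrays [5] and Booth arrays [6], with the aim of reducing error. Drane, Rose and Constantinides [7] gave conditions for faithful rounding and studied the removal of partial columns. The idea of removing the lightest bits first, used in Section 3.3, comes from that work. The mirroring used there is related to the folding of Booth squarers [8].

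The closest work is [1]. It encodes both operands, observes that the resulting truncation error is symmetric, and adds bits to realize exactly that error. Our identity (4) is a row-by-row form of this symmetry.

Any multiplier can also be made commutative by sorting its operands. That places a comparator and a swap ahead of the array, and is outside our model.

## 3. Methodology

Throughout, $k=rm\le n$, so deleting $k$ columns truncates rows $0,\dots,m-1$. The indices $i$ and $j$ are linked by

$$i+j=m-1.$$

*Position $i$* pairs row $i$ of the array for $(a,b)$ with row $j$ of the array for $(b,a)$. Primed quantities refer to the second array.

### 3.1. The Asymmetry of Truncation

The bits of row $i$ below column $k$, including $s_i$, have total weight $2^k$. Write their value as $2^ke_i$. Then $0\le e_i<1$ if $s_i=0$, and $0<e_i\le1$ if $s_i=1$. The truncated array sums to

$$T(a,b)=ab-2^k\sum_{i<m}e_i. \tag{2}$$

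In units of $2^k$, row $i$ has value $A_ib/R^{j+1}$. Its retained part is $\lfloor|A_i|b/R^{j+1}\rfloor$ if $s_i=0$, and $-1$ minus this if $s_i=1$. Since $b/R^{j+1}-y_{j+1}$ is an integer,

$$e_i=A_iy_{j+1}-t_i,\qquad 
t_i=\begin{cases}\lfloor |A_i|y_{j+1}\rfloor & s_i=0,\\ -1-\lfloor |A_i|y_{j+1}\rfloor & s_i=1.\end{cases} \tag{3}$$

Likewise $e'_j=B_jx_{i+1}-t'_j$. Put

$$d_i=t_i-t'_j,\qquad H_i=x_iy_{m-i}.$$

We have $H_0=H_m=0$ and $-\frac14<H_i\le\frac14$. By (1), $B_jx_{i+1}-A_iy_{j+1}=H_i-H_{i+1}$, so

$$e'_j-e_i=d_i+H_i-H_{i+1}. \tag{4}$$

The integer $d_i$ therefore lies in $\{-1,0,1\}$. Summing (4) gives the *asymmetry*

$$\delta(a,b)=\frac{T(a,b)-T(b,a)}{2^k}=\sum_{i<m}(e'_j-e_i)=\sum_{i<m}d_i. \tag{5}$$

Let $\chi_i=a_{ri+r-1}\oplus b_{rj+r-1}$. This bit is unchanged when we exchange both the operands and the indices $i,j$. The **XOR rule** sets $s_i=\chi_i$ whenever $i<m$ and $A_i=0$. Untruncated rows are encoded as usual.

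**Lemma 1.** *Under the XOR rule, $d_i=0$ if $\max(|A_i|,|B_j|)\le2$ or $\min(|A_i|,|B_j|)\le1$.*

*Proof.* In both cases $|A_i|y_{j+1}$ and $|B_j|x_{i+1}$ lie in $[-1,1)$. This is immediate for a digit of magnitude at most 2. In the second case, if say $|A_i|\le1$, then also $|B_jx_{i+1}|\le\frac R2\cdot\frac{3}{2R}<1$.

If $A_i\ne0$, the floor in (3) is thus $-b_{rj+r-1}$, and $s_i=a_{ri+r-1}$. This gives $t_i=-\chi_i$. If $A_i=0$, then $t_i=-s_i=-\chi_i$ by the rule. The same argument gives $t'_j=-\chi_i$. ∎

### 3.2. Commutative Radix-4 Arrays Without Compensation

In radix 4 every nonzero row has $t_i=-\chi_i$. The compensation bits of [1] cancel these terms. The XOR rule instead gives the zero rows the same term, and the complete sum $\sum_i\chi_i$ is symmetric.

**Theorem 2.** *Let $r=2$ and $k=2m\le n$. Under the XOR rule, $T(a,b)=T(b,a)$ for all inputs. Under this or any other zero rule, $\lfloor(T+C)/2^n\rfloor$ is faithful if and only if*

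$$m2^k\le C<2^n.$$

*Proof.* All digits have magnitude at most 2, so Lemma 1 and (5) give $\delta=0$.

If the condition on $C$ holds, (2) gives $ab\le T+C<ab+2^n$, which implies faithfulness.

Conversely, take $b=0$. The output must be 0, and $e_i=s_i$. For $a=\dots0101$ the low digits are all positive, so $T=0$ and $C<2^n$. For $a=\dots1010$ they are all negative, so $T=-m2^k$ and $C\ge m2^k$. ∎

For example, let $k=4$. For $(a,b)=(2,1)$ the two truncated rows lose the values 14 and 4. For $(1,2)$ the first row loses 2 and the second digit is zero. The XOR rule makes that row all ones, so it loses 16, and both totals are 18.

The construction is as follows.

1. Take the largest even $k$ with $k<2\cdot2^{n-k}$.
2. Form the radix-4 array. For $i<k/2$, use the negate bit
$$s_i=a_{2i+1}\oplus(z_i\wedge b_{k-2i-1}), \tag{6}$$
where $z_i=1$ exactly when $a_{2i+1}=a_{2i}=a_{2i-1}$.
3. Delete the $k$ low columns and add the constant $(k/2)2^k$.
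4. Sum the array and return columns $n$ and above.

The condition in [1] is $k\le\frac54\cdot2^{n-k}$. We therefore delete at least as many columns, and sometimes more.

### 3.3. Minimal Faithfully Rounded Radix-4 Arrays

A designer who does not need commutativity can also delete odd numbers of columns and partial columns. We show that commutativity gives up none of this saving.

Call an array *reduced* if its columns $n$ and above are those of the Booth array under some zero rule, and no lower column is taller than in the Booth array. The bits in the lower columns may be arbitrary Boolean functions of the operands. Let $D(n)$ be the largest number of bits that can be chosen from the lower $n$ columns of the Booth array with total weight less than $2^n$.

**Theorem 3.** *Let $r=2$ and let $n\ge4$ be even. A faithful reduced array has at most $D(n)$ fewer bits than the Booth array. There is a faithful and commutative reduced array with exactly $D(n)$ fewer, in which each bit depends on a bounded number of operand bits.*

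*Proof.* **Lower bound.** Let $W$ be the total weight of the missing bits, and take $b=0$. For $a=0101\dots01$ every Booth bit is 0. The reduced array then has $S\ge0$, so $C<2^n$. For $a=1010\dots10$ every Booth bit below column $n$ is 1, and the full array sums to 0. Now $S\le-W$, so $C\ge W$. Hence $W<2^n$.

**Column heights.** The maximum $D(n)$ is attained by removing the lightest bits. The columns below $2m$ have total weight $m4^m$. Take the least $m$ with $m4^m\ge2^n$, and put $k=2m\le n$.

Everything below column $k-2$ is removed, and nothing from column $k$ upward. Some $h_1$ of the $m$ bits of column $k-1$ remain, as do $h_2$ of the $m+1$ bits of column $k-2$. If $h_2=m+1$, both columns are full and Theorem 2 applies with $k-2$ deleted columns. So assume $h_2\le m$. The removed weight is a multiple of $2^{k-2}$, whence

$$W=m2^k-h_12^{k-1}-h_22^{k-2}\le2^n-2^{k-2}.$$

**Construction.** Let $T$ be the symmetric sum of Theorem 2, with $k$ deleted columns. Put $l=\lceil m/2\rceil$. All $d_i$ vanish, so summing (4) over $i\ge l$ turns (2) into

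$$\frac{ab-T}{2^k}=\sum_{p<l}e_p+\sum_{p<m-l}e'_p-H_l. \tag{7}$$

List the $m$ rows on the right in the order $0,0',1,1',\dots$. Apart from its negate bit, each has one bit in column $k-1$ and one in column $k-2$. Select the first $h_1$ of the former and the first $h_2$ of the latter. Let $V(a,b)$ be their total value, and set

$$S=T+\max\{V(a,b),V(b,a)\}.$$

This sum is symmetric. Bits selected from both rows of a pair $p,p'$ contribute equally to the two arguments of the maximum. Each column has at most one unpaired bit, so the maximum only has to choose between two numbers of at most two bits. Thus $S$ has the required column heights, and each of its bits has boundedly many inputs.

**Error.** By (7),

$$ab-T-V(a,b)=U-2^kH_l,$$

where $U\in[0,W]$ is the value of the unselected bits below column $k$ in the listed rows. Since $H_l>-\frac14$, this error is less than $W+2^{k-2}\le2^n$.

It is also greater than $-2^{k-2}$. Equality would require $U=0$ and $H_l=\frac14$. But $H_l=\frac14$ forces $x_l=-\frac12$, so $A_{l-1}=-2$ and the unselected bit $s_{l-1}$ is 1.

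The same bounds hold with the operands exchanged. Therefore

$$-2^{k-2}<ab-S<2^n.$$

Take $C=2^n-2^{k-2}$. As $S$ is a multiple of $2^{k-2}$, we have $S\le2^nF\le S+C$. Hence $|ab-2^nF|<2^n$. ∎

### 3.4. Lower Bounds in Higher Radices

Let $\kappa=\kappa(r,m,n)$ be the least number of Boolean functions $u_1,\dots,u_\kappa$ of the operands for which

$$\left\lfloor\frac{T+2^k(u_1+\dots+u_\kappa)+C}{2^n}\right\rfloor$$

is commutative, for some zero rule and some constant $C$. This is the architecture of [1], with no restriction on the compensation logic. Only the rounded output must be symmetric, so we first show that rounding cannot hide an asymmetry.

**Lemma 4.** *Suppose that $a$ is odd and that neither $a$ nor $b$ has a zero among its low $m$ digits. Under any zero rule, if $\gamma$ is a function of the operands for which $\lfloor(T+\gamma)/2^n\rfloor$ is commutative, then*

$$\max\gamma-\min\gamma>(\delta(a,b)-1)2^k.$$

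*In particular, $\kappa\ge\delta(a,b)$.*

*Proof.* Vary the top $n-k$ bits of $b$. No truncated row has a zero digit, so every $e_i$ and $e'_j$ is unchanged, and so is $\delta$. Since $a$ is odd, (2) shows that $T(a,b)/2^k$ runs through all residues modulo $2^{n-k}$. We can therefore arrange that

$$N2^n\le T(a,b)+\min\gamma<N2^n+2^k$$

for an integer $N$. The output for $(a,b)$ is at least $N$, and hence so is the output for $(b,a)$. Thus

$$T(a,b)-\delta2^k+\max\gamma\ge N2^n>T(a,b)+\min\gamma-2^k.$$

This is the stated inequality. With $\kappa$ compensation bits we have $\max\gamma-\min\gamma\le\kappa2^k$, so $\kappa>\delta-1$. ∎

**Lemma 5.** *There are operands satisfying the hypotheses of Lemma 4 with*

*(a) $\delta\ge m-1$, if $R-1$ is composite;*

*(b) $\delta\ge\lfloor2m/3\rfloor$, if $r\ge3$ is odd.*

*Proof.* (a) Write $R-1=PQ$ with $P,Q\ge3$ odd, and take

$$a=\frac{R^m-1}{Q},\qquad b=\frac{R^m-1}{P}+1.$$

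In radix 16 these are `33…33` and `55…56`. Every $A_i$ equals $P$, and every $B_j$ equals $Q$ except that $B_0=Q+1$. All lie strictly between 0 and $R/2$. We have

$$Py_{j+1}=1+(P-1)R^{-j-1},\qquad Qx_{i+1}=1-R^{-i-1}.$$

Hence $t_i=1$ for all $i$, and $t'_j=0$ for $j\ge1$. Also $t'_0\le1$, because $(Q+1)x_m<2$. So $\delta\ge m-1$.

(b) Write $R+1=3Q$ and prescribe

$$(A_i,B_j)=(3,1),\quad(-3,-Q),\quad(R/2,\,2)\qquad\text{for } i\equiv0,1,2\pmod3.$$

These are Booth digit strings, since the only digit of magnitude $R/2$ is positive and occurs where $x_i<0$. No digit is zero, and $a$ is odd. For $i\equiv0$, Lemma 1 gives $d_i=0$.

For $i\equiv1$ we have $y_j<\frac5{2R}<\frac13$. We also have $x_{i-1}\ge0$, so $x_i\ge3/R$. Therefore

$$A_iy_{j+1}=1+\frac{1-3y_j}{R}>1,\qquad B_jx_{i+1}=1+\frac{1-Qx_i}{R}<1.$$

For $i\equiv2$ we have $y_j\ge0$, $x_i<0$ and $s_i=0$. Here

$$A_iy_{j+1}=1+\frac{y_j}2\ge1,\qquad B_jx_{i+1}=1+\frac{2x_i}R<1.$$

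In both cases (3) gives $t_i\ge1$ and $t'_j\le0$. There are $\lfloor2m/3\rfloor$ such positions. ∎

### 3.5. The Cost of Commutativity in Higher Radices

For upper bounds we use the XOR rule. Call position $i$ *positive* if $d_i=1$. By (5), $\delta$ is at most the number of positive positions. By Lemma 1, both digits at such a position have magnitude at least 2.

**Lemma 6.** *In radix 8, no three consecutive positions are positive.*

*Proof.* At a position with both digits of magnitude at least 2, put $\xi_i=\operatorname{sgn}(A_i)x_i$ and $\eta_i=\operatorname{sgn}(B_j)y_j$. Then

$$8|x_{i+1}|=|A_i|+\xi_i,\qquad 8|y_{j+1}|=|B_j|+\eta_i. \tag{8}$$

Let $c=0$ if $|A_i|y_{j+1}\in[-1,1)$, and $c=1$ otherwise. Define $c'$ in the same way from $|B_j|x_{i+1}$. Both quantities lie in $[-2,2)$, so (3) gives $t_i=-\chi_i+(-1)^{\chi_i}c$, and similarly for $t'_j$. Thus

$$d_i=\operatorname{sgn}(A_iB_j)(c-c').$$

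By (8), $c=c'=0$ for the magnitudes $\{2,2\}$ and $\{2,3\}$, and $c=c'=1$ for $\{3,4\}$ and $\{4,4\}$. If $|A_i|=2$ then $c=0$, and if $|B_j|=2$ then $c'=0$. Applying (8) to the remaining cases, a positive position has one of four types.

| Type | Magnitudes of $A_i,B_j$ | Sign of $A_iB_j$ | Necessary condition |
|---|---|---|---|
| I | 4, 2 | $+$ | $\xi_i\le0\le\eta_i$ |
| II | 2, 4 | $-$ | $\eta_i\le0\le\xi_i$ |
| III | 3, 3 | $+$ | $\xi_i<-\frac13<\eta_i$ |
| IV | 3, 3 | $-$ | $\eta_i<-\frac13<\xi_i$ |

Suppose that positions $i$ and $i+1$ are both positive. Then

$$|\xi_{i+1}|=\frac{|A_i|+\xi_i}{8}>0,\qquad |\eta_i|=\frac{|B_{j-1}|+\eta_{i+1}}8>0.$$

Both $A_iB_j\eta_i$ and $A_{i+1}B_{j-1}\xi_{i+1}$ have the sign of $A_iB_{j-1}$. By the table, the first is positive unless position $i$ has type III. The second is negative unless position $i+1$ has type IV. So the pair of types begins with III or ends with IV. Four such pairs are impossible:

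- (III, III) would give $|\xi_{i+1}|<\frac13$.
- (IV, IV) would give $|\eta_i|<\frac13$.
- (III, II) makes the common sign negative, so $\eta_i\le-\frac7{16}$.
- (I, IV) makes the common sign positive, so $\xi_{i+1}\le-\frac7{16}$.

Only (III, I), (III, IV) and (II, IV) remain. No type occurs both first and second in this list, so no positive position has two positive neighbours. ∎

The next lemma is a converse to Lemma 5(a): a long run of positive positions yields a factor of $R-1$.

**Lemma 7.** *Let $r\ge3$. If $R^4$ consecutive positions are positive, then $R-1$ is composite.*

*Proof.* At a positive position, (4) reads

$$H_{i+1}-H_i=e_i+(1-e'_j)\ge0.$$

The total increase of $H$ is less than $\frac12$. So on some block of $R$ consecutive positions, every $e_i$ and every $1-e'_j$ is less than $\varepsilon=1/(2R^3)$. On this block put $X_i=t_i/B_j$ and $Y_i=t_i/A_i$. By (3),

$$B_j(x_{i+1}-X_i)=-(1-e'_j),\qquad A_i(y_{j+1}-Y_i)=e_i. \tag{9}$$

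Thus $X_i$ and $Y_i$ are within $\varepsilon$ of $x_{i+1}$ and $y_{j+1}$. They are therefore nonzero, are less than 1 in magnitude, and have the signs of $A_i$ and $B_j$ respectively.

**Recurrences.** By (1), the number $RX_i-X_{i-1}-A_i$ has magnitude below $(R+1)\varepsilon<4/R^2$. Its denominator is at most $R^2/4$, so it is zero. The same argument applies to $Y$. Within the block,

$$RX_i-X_{i-1}=A_i,\qquad RY_i-Y_{i+1}=B_j. \tag{10}$$

**Signs.** From (1) and (10), $x_i-X_{i-1}=R(x_{i+1}-X_i)$. These differences are therefore all negative or all nonnegative. By (9), the difference is negative if $B_j>0$, since then $e'_j<1$, and is nonnegative if $B_j<0$. Hence all $B_j$ in the block have the same sign.

Similarly, $y_{j+1}-Y_i$ is negative exactly when $A_i<0$, so all $A_i$ have the same sign. Each of the sequences $X_i$ and $Y_i$ thus has constant sign.

**Denominators.** The reduced denominator of $X_i$ divides $B_j$, so it is at most $R/2$. By (10), its odd part is the reduced denominator of $X_{i-1}$. Discard the two end positions of the block. On the other $R-2$ positions, all $X_i$ have the same odd denominator $q$, and likewise all $Y_i$ have the same odd denominator $q'$. Moreover,

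$$1<q,q'\le R/2,\qquad q\mid B_j,\qquad q'\mid A_i.$$

Suppose that $q\le q'$. The other case is identical, with $Y$ in place of $X$. The integers $v_i=qX_i$ satisfy $v_{i-1}\equiv Rv_i\pmod{qq'}$ by (10). Hence

$$v_{i-1}v_{i+1}\equiv v_i^2\pmod{qq'}.$$

Both sides lie strictly between 0 and $q^2\le qq'$, so they are equal. The $v_i$ thus form a geometric progression with positive ratio. It has $R-2$ terms but at most $q-1<R-2$ possible values, so it is constant.

Now (10) gives $(R-1)X_i=A_i$. Therefore $q$ divides $R-1$, and $1<q<R-1$. ∎

**Theorem 8.** *Let $r\ge3$, $m\ge2$ and $k=rm\le n$.*

*(a) If $2^r-1$ is composite, then $\kappa=m-1$.*

*(b) If $r=3$, then $\lfloor2m/3\rfloor\le\kappa\le\lceil2m/3\rceil$.*

*(c) If $2^r-1$ is prime, then $\lfloor2m/3\rfloor\le\kappa\le m-\lfloor m/R^4\rfloor$.*

*If $m2^k<2^n$, the upper bounds hold with multipliers that are also faithful.*

*Proof.* The lower bounds follow from Lemmas 4 and 5, since $r$ is odd in (b) and (c).

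For the upper bounds, use the XOR rule and the symmetric sum

$$S=\max\{T(a,b),T(b,a)\}=T(a,b)+2^k\max\{0,\delta(b,a)\}.$$

Writing the correction in unary shows that $\kappa\le\max\delta$. By (2), $0\le ab-S\le m2^k$, so $C=m2^k$ gives a faithful output when $m2^k<2^n$. Lemmas 6 and 7 now give (b) and (c).

For (a) we must exclude $\delta=m$. In that case all positions are positive, so none of the low $m$ digits is zero. Equation (5) also forces $e_0=0$, so $R^m$ divides $A_0b$. Since $0<|A_0|\le R/2$ and $m\ge2$, it follows that $R$ divides $b$. Then $B_0=0$, a contradiction. ∎

Theorem 3 changed the logic of two retained columns. When $R-1$ is composite, changing a bounded number of columns saves only a bounded number of compensation bits.

**Corollary 9.** *Let $R-1$ be composite and $k_0\le k=rm\le n$. Delete the columns below $k_0$, replace the bits of columns $k_0,\dots,k-1$ by arbitrary Boolean functions, and add $u$ further bits to column $k_0$. If the output is commutative, then*

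$$u>k_0/r-2^{k-k_0+1}.$$

*Proof.* The bits now lying below column $k$ have total weight $m2^k-\lceil k_0/r\rceil2^{k_0}+u2^{k_0}$. By Lemmas 4 and 5(a), this exceeds $(m-2)2^k$. Rearranging gives the claim. ∎

## 4. Results

### 4.1. Array Sizes

The table below counts the nonconstant bits below column $n$ in commutative faithful radix-4 multipliers. All three designs have the same number of bits in the upper half.

The lowest $2m$ columns of the Booth array contain $m(m+2)$ bits. The design of [1] deletes these and adds $m$ bits. We use the values of $k$ published there.

| $n$ | Untruncated | Design of [1] | Theorem 2 | Theorem 3 | Theorem 3 relative to [1] |
|---|---|---|---|---|---|
| 8 | 24 | 18 ($k=4$) | 9 ($k=6$) | **9** | −50% |
| 16 | 80 | 38 ($k=12$) | 32 ($k=12$) | **24** | −37% |
| 24 | 168 | 58 ($k=20$) | 48 ($k=20$) | **43** | −26% |
| 32 | 288 | 106 ($k=26$) | 64 ($k=28$) | **63** | −41% |
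| 64 | 1088 | 218 ($k=58$) | 189 ($k=58$) | **157** | −28% |

No faithful reduced array improves on the bold entries, even if commutativity is abandoned. This lower bound does not cover arrays with taller columns.

### 4.2. Implementation

If each Booth cell selects a multiple and then applies the negate bit, Theorem 2 changes only the encoder. Equation (6) reads the same four operand bits as a compensation bit of [1], and adds no input to the compressor tree. Cells that force a zero row to all zeros would have to be adapted. Theorem 3 also encodes about $k/4$ digits of $b$, for use in its two lowest columns.

We have not synthesized these designs. The comparisons concern array bits and make no claim about area, delay or power. The upper bounds in Theorem 8 use unrestricted logic and serve to show how tight the lower bounds are.

## 5. Conclusion

In radix 4, commutativity needs no compensation bits, and the smallest faithful reduced array can be chosen commutative. In higher radices, with truncation at a digit boundary and compensation in the lowest retained column, a linear cost is unavoidable. Asymptotically it is two thirds of a bit per truncated row in radix 8, and a full bit per row exactly when $2^r-1$ is composite.

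The exact constant remains open for the Mersenne radices $32,128,\dots$. Other natural next steps are to synthesize the encoder (6) and to find inexpensive logic that meets the radix-8 bound.
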